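# Single-exponential branch-and-bound trees from semidefinite bounds: quadratic assignment with Gaussian flows and grid-like or low-rank distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semidefinite programming (SDP) bounds for the quadratic assignment problem are expensive, and are used in the hope that they shrink the branch-and-bound tree. We determine the size of this effect for $n$ facilities with independent Gaussian flows on a square grid with Manhattan distances. Among branching rules that forbid assignments, the best tree has $2^{\Theta(n)}$ nodes with high probability, both for an SDP bound with matrix variables of order $n$ and for the standard bound of order $n^2$. For the RLT linear programming bounds of any level $n^{o(1)}$ it has $(n!)^{1/2+o(1)}$ nodes. The small trees come from branching on regions, whereas the usual branching on single assignments needs $(n!)^{\Omega(1)}$ nodes even with these SDP bounds. The upper bound extends to well-spread point sets in fixed dimension and, using the eigenspace relaxation, to all distance matrices of bounded rank. For well-spread Manhattan distances we also solve the problem in expected time $2^{O(n)}$ for arbitrary bounded flows perturbed by Gaussian noise of fixed variance.

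**Keywords:** quadratic assignment problem, semidefinite programming bounds, branch-and-bound, smoothed analysis.

**AMS subject classification:** 90C22, 90C27, 90C57

## Introduction

We consider the quadratic assignment problem (QAP)

$$\mathrm{opt}=\min_{X\in\Pi_n} f(X),\qquad f(X)=\operatorname{tr}(AXBX^\top)+\langle C,X\rangle .$$

The flow matrix $A$ and the distance matrix $B$ are symmetric, $\Pi_n$ is the set of permutation matrices, and $X_{ia}=1$ places facility $i$ at location $a$.

De Klerk, Sotirov and Truetsch [9] asked whether SDP bounds can improve the exact solution of the QAP. They introduced the *eigenspace relaxation*, a smaller alternative to the relaxation QAP-R₃ of Zhao et al. [21], for use at the nodes of a branch-and-bound tree. The computational evidence for SDP bounds is now strong. Solvers based on QAP-R₃ [6, 13], with cuts such as those in [5], have solved grid instances with up to 50 facilities.

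The theoretical results have been negative. Under the Exponential Time Hypothesis the general QAP cannot be solved in time $2^{o(n\log n)}$ [7]. Dyer, Frieze and McDiarmid [11] showed that certain LP-based branch-and-bound methods take superexponential time on random costs. We know of no published proof that SDP bounds change the order of growth of the tree on a natural class of QAPs.

Many benchmark instances combine random flows with Manhattan distances on a grid. We model such flows by $A=\mu J+G$, where $\mu$ is arbitrary and $J$ is the all-ones matrix. The symmetric matrix $G$ has independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. We call these *Gaussian flows*. The diagonal plays no role when $B$ has zero diagonal. Our contributions are as follows.

- For Gaussian flows, SDP bounds with matrix variables of order $n$ give trees of expected size $2^{O(n)}$ if one branches on regions. This holds for Manhattan distances between well-spread points in fixed dimension (Theorem 2.3). With the eigenspace relaxation itself, it holds for every $B$ of bounded rank (Theorem 2.4).
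- For the same Manhattan distances, arbitrary bounded flows with Gaussian noise of fixed variance can be handled in expected time $2^{O(n)}$ (Theorem 3.1).
- For Gaussian flows on the square grid with $C=0$, we obtain the following sizes of the smallest tree, with high probability (Theorems 4.1 and 4.3).

| Bound | Best branching by forbidden assignments | Single-assignment branching |
|---|---|---|
| RLT of level $n^{o(1)}$ | $(n!)^{1/2+o(1)}$ | at least $(n!)^{1/2-o(1)}$ |
| SDP of Section 1.3, or QAP-R₃ | $2^{\Theta(n)}$ | $(n!)^{\Theta(1)}$ |

Thus both the bound and the branching rule matter.

Several ingredients have precedents. Recursive division into regions is an old placement heuristic [4]. Counting nearly optimal cells is the cluster problem of global optimization [10], and counts of nearly optimal solutions underlie the probabilistic analyses in [2, 8]. The main new step is Proposition 2.2. It compares shifts of the Gaussian flows at two spatial scales, and shows that the number of surviving nodes does not accumulate over the $\Theta(\log n)$ levels of the tree.

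## 1 Relaxations and branching rules

We write $e$ for the all-ones vector, $\mathbf 1_I$ for the indicator vector of $I$, and $\|\cdot\|$ for the Euclidean or spectral norm. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### 1.1 Nodes, trees and known bounds

A *node* is given by a set $H$ of allowed pairs $(i,a)$. We identify it with the set of permutation matrices supported on $H$, which we assume nonempty. A relaxation is applied at a node by adding $X_{ia}=0$ for $(i,a)\notin H$.

A *branch-and-bound tree* has root $\Pi_n$, the children of each internal node cover that node, and every leaf has bound at least $\mathrm{opt}$. In *single-assignment branching*, the children place one free facility at each free location, or each free facility at one free location.

A node *survives* if its bound is at most $\mathrm{opt}$. Best-first search branches only on surviving nodes, so for upper bounds it suffices to count these and their children. We put $\operatorname{gap}_\sigma(f)=\min_\sigma f-\min_{\Pi_n}f$.

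**RLT.** The level-$\rho$ bound minimizes $\tilde{\mathbb E}f$ over linear functionals $\tilde{\mathbb E}$ on polynomials in $X$ of degree at most $\rho+1$, with $\tilde{\mathbb E}1=1$. The functional must be nonnegative on products of at most $\rho+1$ factors $X_{ia}$ or $1-X_{ia}$. It must vanish on multiples of the assignment equations, of $X_{ia}^2-X_{ia}$, and of the forbidden variables. Level one already dominates the Gilmore–Lawler bound [1].

**QAP-R₃.** In the form of [17], the variable is a positive semidefinite, nonnegative matrix $\Upsilon$, whose entry $\Upsilon^{(ab)}_{ij}$ stands for $X_{ia}X_{jb}$. Its diagonal forms a doubly stochastic matrix $X$, and its entries sum to $n^2$. Also $\Upsilon^{(ab)}_{ij}=0$ if exactly one of $i=j$ and $a=b$ holds. By [17], these conditions imply

$$\Upsilon\succeq \operatorname{vec}(X)\operatorname{vec}(X)^\top,\qquad \sum_j\Upsilon^{(ab)}_{ij}=\sum_b\Upsilon^{(ab)}_{ij}=X_{ia}. \tag{1}$$

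**The eigenspace relaxation** [9]. Let $B=\sum_s\lambda_sq_sq_s^\top$ be a spectral decomposition. One minimizes $\langle C,X\rangle+\sum_s\lambda_s\langle A,Q_s\rangle$ over doubly stochastic $X$ and matrices $Q_s$ with

$$Q_s\succeq (Xq_s)(Xq_s)^\top,\quad \operatorname{diag}Q_s=X\operatorname{diag}(q_sq_s^\top),\quad Q_se=(e^\top q_s)Xq_s. \tag{2}$$

It has further valid constraints, which we will not need.

### 1.2 Region branching

Let the locations be points of $[0,1)^d$. A *cell* of level $\ell$ is the set of locations in a half-open dyadic cube of side $2^{-\ell}$. A *region node* of level $\ell$ assigns to each cell $c$ a *class* of $|c|$ facilities, which must be placed in $c$. Its children are the region nodes of level $\ell+1$ contained in it. There are at most $2^{dn}$ of them.

**Definition 1.1.** Let $\kappa\ge1$. The locations are *$\kappa$-spread* if, for some $k=2^h$ with $k^2\le\kappa n$,

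1. each set $\{x: t/k\le x_j<(t+1)/k\}$ with integer $t$ contains at most $\kappa n/k$ locations;
2. the cells of level $h$ satisfy $\sum_c|c|^2\le\kappa n$.

The $\sqrt n\times\sqrt n$ grid with spacing $n^{-1/2}$ is 4-spread: take $\sqrt n/2<k\le\sqrt n$. For $d\geq2$, independent uniform points are 6-spread w.h.p. with the same $k$, by the Chernoff and Chebyshev inequalities.

A node of level $h$ contains $\prod_c|c|!\le \exp(\kappa n)$ permutations, and we take these as its children. Implied constants may depend on $d$ and $\kappa$. At level $\ell\le h$ we use the notation

$$N=\kappa n,\qquad K=2^\ell,\qquad p=N/K,\qquad \varepsilon_\ell=d\,p^{3/2}.$$

A *slab* of a node is the set of facilities whose $j$th coordinate is confined to $[t/K,(t+1)/K)$, for given $j$ and $t$. In each direction the $K$ slabs partition the facilities. Each slab is a union of classes and has at most $p$ elements.

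### 1.3 A cut relaxation for Manhattan distances

Let $B$ be the Manhattan distance matrix of $\kappa$-spread locations. For each direction $j$, subdivide $[0,1]$ at the multiples of $1/k$ and at the $j$th coordinates of the locations. Each resulting open interval is a *cut* $T$. Let $w_T$ be its length, and let $q_T$ indicate the locations below it. Then

$$B=\sum_Tw_T\left(q_Te^\top+eq_T^\top-2q_Tq_T^\top\right),\qquad \sum_Tw_T=d. \tag{3}$$

We use the constraints (2) with cut vectors in place of eigenvectors. Other SDP bounds of order $n$ for Manhattan distances are given in [15]. The *cut relaxation* is

$$\begin{array}{ll}\min&\langle C,X\rangle+2\sum_Tw_T\left(e^\top AXq_T-\langle A,Q_T\rangle\right)\\[2pt] \text{s.t.}&X\text{ is doubly stochastic and supported on }H,\\ &Q_T\succeq(Xq_T)(Xq_T)^\top,\quad \operatorname{diag}Q_T=Xq_T,\quad Q_T\mathbf 1_I=(\mathbf 1_c^\top q_T)\,Xq_T.\end{array}$$

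Here $(I,c)$ runs over the connected components of the bipartite graph $H$. At a region node these are the classes and their cells.

QAP-R₃ dominates this relaxation at every node. Indeed, as in [9, Theorem 2.1], put $Q_T=\sum_{a,b}q_T(a)q_T(b)\Upsilon^{(ab)}$. By (1) and (3), this is feasible and has the same objective value. For the last constraint, note that $\sum_{j\in I}\Upsilon^{(ab)}_{ij}$ equals $X_{ia}$ if $b\in c$, and zero otherwise.

Adding $\mu J$ to $A$ changes $f$ and all four bounds by the same constant. We therefore take $\mu=0$ from now on.

For a slab $S$, let $R_S$ be the orthogonal projection onto the vectors that vanish outside $S$ and sum to zero on each class. Put $A_S=R_SAR_S$. The next lemma applies the projection idea of [12] to each cut.

**Lemma 1.2.** *If a region node $\sigma$ survives for the cut relaxation, then*

$$\operatorname{gap}_\sigma(f)\le\frac pK\sum_S\|A_S\|.$$

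*Proof.* Let $S(T)$ be the slab whose interval contains $T$. Let $m_T(i)$ be the average of $q_T$ over the cell of facility $i$. For a feasible solution, write $x_T=Xq_T$ and

$$Z_T=Q_T-x_Tx_T^\top+(x_T-m_T)(x_T-m_T)^\top\succeq0 .$$

The objective equals

$$L_\sigma(X)-2\sum_Tw_T\langle A,Z_T\rangle, \tag{4}$$

where $L_\sigma(X)=\langle C,X\rangle+2\sum_Tw_T\big((e-2m_T)^\top Ax_T+m_T^\top Am_T\big)$ is affine.

The vectors $x_T$ and $m_T$ have the same sum on each class $I$, so $Z_T\mathbf 1_I=0$. The diagonal of $Z_T$ vanishes outside $S(T)$, and $\operatorname{tr}Z_T=\sum_im_T(i)(1-m_T(i))\le p/4$. Hence $Z_T=R_{S(T)}Z_TR_{S(T)}$ and $|\langle A,Z_T\rangle|\le p\|A_{S(T)}\|/4$.

The cuts of one slab have total weight $1/K$. So (4) differs from $L_\sigma(X)$ by at most $\frac p{2K}\sum_S\|A_S\|$. Finally, the minimum of $L_\sigma$ over the feasible $X$ is attained at a permutation in $\sigma$. Apply the estimate to this permutation and to an optimal solution of the relaxation. □

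### 1.4 Standard estimates

The density of $G$ is proportional to $\exp(-\|G\|_F^2/4)$. Thus, for symmetric $W$ and measurable $\mathcal E$,

$$\Pr[G+W\in\mathcal E]=\exp(-\|W\|_F^2/4)\;\mathbb E\left[\mathbf 1_{\mathcal E}(G)\exp(\langle G,W\rangle/2)\right]. \tag{5}$$

We use Gaussian concentration, the Sudakov–Fernique comparison, and the following facts; see [20] for the probabilistic tools.

- $\Pr[\|G\|\ge(2+t)\sqrt n]\le2\exp(-t^2n/4)$ for $t\ge0$.
- There is a set of at most $9^m$ unit vectors $u\in\mathbb R^m$ such that $\|M\|\le2\max_u|u^\top Mu|$ for all symmetric $M$.
- (Sudakov) If a centered Gaussian process has expected maximum at most $\omega$, then any set of its variables at mutual $L^2$-distance at least $\delta$ has size $\exp(O(\omega^2/\delta^2))$.
- At most $2^m\binom{m+t}{m}$ points of $\mathbb Z^m$ have $\ell_1$-norm at most $t$.

## 2 Trees of single-exponential size

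### 2.1 Counting nearly optimal nodes

Let $B$ be as in (3). In this subsection

$$f(X)=f_G(X)=f_0(X)+\operatorname{tr}(GXBX^\top),$$

where $f_0$ is *any* fixed function on $\Pi_n$. No constant will depend on $f_0$ or on the level.

For a region node $\sigma$ of level $\ell$, let $P_\sigma$ be the orthogonal projection onto the span of its slab indicators. Define

$$W_\sigma=\tfrac12\sqrt p\,P_\sigma,\qquad U_\sigma(X)=\sqrt p\sum_Tw_T\|(I-P_\sigma)Xq_T\|^2 .$$

Since $P_\sigma e=e$ and $Xq_T$ is a 0/1 vector, (3) gives

$$f_{G+\alpha W_\sigma}=f_G+\alpha U_\sigma,\qquad \|W_\sigma\|_F^2\le dN/4. \tag{6}$$

On $\sigma$, both $\|Xq_T\|$ and $P_\sigma Xq_T$ are constant, so $U_\sigma$ has a constant value $u_\sigma$ there. Replacing the entries of $Xq_T$ on $S(T)$ by $1/2$ gives a vector in the range of $P_\sigma$. Hence $0\le u_\sigma\le\varepsilon_\ell/4$.

If $\tau$ is the ancestor of $\sigma$ at level $\ell-j$, then the range of $P_\tau$ lies in that of $P_\sigma$. Therefore

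$$U_\tau\ge2^{j/2}U_\sigma,\qquad \varepsilon_{\ell-j}=2^{3j/2}\varepsilon_\ell. \tag{7}$$

**Lemma 2.1.** *For every $X\in\Pi_n$, at most $2^{O(n)}$ nodes $\sigma$ of level $\ell$ satisfy $U_\sigma(X)\le2\varepsilon_\ell$.*

*Proof.* Relabeling the facilities preserves $U$, and acts transitively on $\Pi_n$ and on the nodes of level $\ell$. By double counting, the required number is $|\mathcal X|/|\sigma|$, where $\sigma$ is fixed and $\mathcal X=\{X:U_\sigma(X)\le2\varepsilon_\ell\}$. It suffices to show that $\mathcal X$ meets $2^{O(n)}$ nodes. We count the possible slab partitions in one direction.

Let $X\in\mathcal X$. By averaging, there is an offset $o\in(0,1/K)$ such that the vectors $y_t=Xq_T$, for the cuts $T$ containing $o+t/K$, satisfy

$$\sum_{t=0}^{K-1}\|(I-P_\sigma)y_t\|^2\le 2dpK=O(n).$$

Each entry of $\sum_ty_t$ determines the slab in which $X$ places that facility, up to two choices.

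Let the columns of $V$ be an orthonormal basis of the range of $P_\sigma$. Their number $\nu$ satisfies $\nu K\le dk^2=O(n)$. Round $V^\top y_t$ to a nearest integer vector $z_t$, and put $z_{-1}=0$. The $y_t$ are increasing 0/1 vectors, so

$$\sum_t\|z_t-z_{t-1}\|_1\le\sum_t\|z_t-z_{t-1}\|^2\le2n+2\nu K=O(n).$$

Thus there are $2^{O(n)}$ possible sequences $(z_t)$. Round $Vz_t$ to a nearest 0/1 vector $\hat y_t$. Then

$$\|y_t-\hat y_t\|_1\le4\|y_t-Vz_t\|^2\le4\|(I-P_\sigma)y_t\|^2+\nu .$$

So $\sum_ty_t$ lies within $\ell_1$-distance $O(n)$ of an integer vector determined by $(z_t)$. This leaves $2^{O(n)}$ possibilities. □

For $\lambda\ge1$, call a node $\sigma$ of level $\ell$ *$\lambda$-good* if

$$\min_\sigma f\le f(X)+\lambda U_\sigma(X)+\lambda^3\varepsilon_\ell\quad\text{for all }X\in\Pi_n .$$

In particular, $\sigma$ is $\lambda$-good if $\operatorname{gap}_\sigma(f)\le\lambda^3\varepsilon_\ell$.

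**Proposition 2.2.** *At every level, the expected number of $\lambda$-good nodes is at most $2^{O(n)}\lambda^{2dn}$.*

*Proof.* Let $E_\sigma(\alpha)$ be the event $\operatorname{gap}_\sigma(f_{G+\alpha W_\sigma})\le\varepsilon_\ell$. By (6), it says that

$$\min_\sigma f+\alpha u_\sigma\le f(X)+\alpha U_\sigma(X)+\varepsilon_\ell\quad\text{for all }X.$$

Put $a_\ell(\alpha)=\sum_\sigma\Pr E_\sigma(\alpha)$, where the sum is over level $\ell$. We first show that $a_\ell(1)\le2^{O(n)}$.

If $E_\sigma(-1)$ holds and $X^*$ minimizes $f$, then $U_\sigma(X^*)\le u_\sigma+\varepsilon_\ell$. Lemma 2.1 gives

$$a_\ell(-1)\le2^{O(n)}. \tag{8}$$

Next let $\tau$ be the ancestor of $\sigma$ at level $\ell-j$. We have $\min_\tau f\le\min_\sigma f$ and $u_\tau\le\varepsilon_{\ell-j}/4$. So, by (7), $E_\tau(1)$ holds whenever

$$\min_\sigma f\le f(X)+2^{j/2}U_\sigma(X)+\tfrac34\,2^{3j/2}\varepsilon_\ell\quad\text{for all }X. \tag{9}$$

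The event $E_\sigma(2)$ implies (9) with $j=2$. Each node has at most $4^{dn}$ grandchildren, so

$$a_\ell(2)\le4^{dn}a_{\ell-2}(1). \tag{10}$$

The events $E_\sigma(\alpha)$ are translates of one set. Since $1=\frac13(-1)+\frac23\cdot2$, formula (5) and Hölder's inequality give

$$\Pr E_\sigma(1)\le\exp(\|W_\sigma\|_F^2/2)\,\big(\Pr E_\sigma(-1)\big)^{1/3}\big(\Pr E_\sigma(2)\big)^{2/3}.$$

Sum over $\sigma$, apply Hölder's inequality again, and use (6), (8) and (10). We obtain

$$a_\ell(1)\le2^{bn}\,a_{\ell-2}(1)^{2/3}$$

with a constant $b\ge d$. Since $a_0(1),a_1(1)\le2^{dn}$, induction gives $a_\ell(1)\le2^{3bn}$ for all $\ell$.

Now let $j$ be the least integer with $2^{j/2}\ge2\lambda$, so that $2^j\le8\lambda^2$. Every $\lambda$-good node satisfies (9). If $j\le\ell$, their expected number is at most $2^{djn}a_{\ell-j}(1)$. If $j>\ell$, the whole level has at most $2^{djn}$ nodes. □

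### 2.2 Manhattan distances

**Theorem 2.3.** *Fix $d$ and $\kappa$. Let $B$ be the Manhattan distance matrix of $\kappa$-spread locations, let $C$ be any fixed matrix, and let the flows be Gaussian. Best-first search with region branching and the cut relaxation, or any stronger bound, solves the QAP with an expected number of $2^{O(n)}$ nodes.*

*Proof.* The error in Lemma 1.2 is typically $O(\varepsilon_\ell)$, but it depends on $G$, as does the gap. We separate the two by a second shift.

Fix $\sigma$. For each slab $S$ with $R_S\ne0$, take a net as in Section 1.4 in the range of $R_S$. Let $\mathcal M_\sigma$ consist of the matrices $M=\sqrt p\sum_S\pm v_Sv_S^\top$ with each $v_S$ in its net. Then $|\mathcal M_\sigma|\le18^{dn}$. By Lemma 1.2, a surviving node satisfies

$$\operatorname{gap}_\sigma(f_G)\le\frac{2\varepsilon_\ell}{dN}\langle G,M\rangle\quad\text{for some }M\in\mathcal M_\sigma. \tag{11}$$

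The vectors $v_S$ of one direction are orthonormal, and they are orthogonal to the range of $P_\sigma$. Hence $Me=0$, $\|M\|_F^2\le d^2N$, and by (3)

$$|\operatorname{tr}(MXBX^\top)|\le2d\,U_\sigma(X).$$

Consequently, if $\operatorname{gap}_\sigma(f_{G+M})\le t\varepsilon_\ell$, then $\sigma$ is $(t+2d)$-good for $f_G$.

Let $t\geq1$ be an integer. Suppose $\sigma$ survives with gap between $(t-1)\varepsilon_\ell$ and $t\varepsilon_\ell$. Then (11) gives $\langle G,M\rangle/2\ge(t-1)dN/4$ for some $M$. The probability of this event is therefore at most

$$\exp\big(-(t-1)dN/4\big)\sum_{M\in\mathcal M_\sigma}\mathbb E\left[\mathbf 1\{\operatorname{gap}_\sigma(f_G)\le t\varepsilon_\ell\}\exp(\langle G,M\rangle/2)\right].$$

By (5), each expectation is at most $\exp(d^2N/4)\Pr[\sigma\text{ is }(t+2d)\text{-good}]$. Proposition 2.2 now bounds the expected number of survivors at level $\ell$ by

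$$2^{O(n)}\sum_{t\ge1}\left[\exp\big(-(t-1)d\kappa/4\big)(t+2d)^{2d}\right]^n=2^{O(n)}.$$

There are $O(\log n)$ levels, and each node has $2^{O(n)}$ children. □

### 2.3 Distance matrices of bounded rank

For bounded rank we need no assumption on the spread of the locations or on the sizes of the eigenvalues. Squared Euclidean distances between arbitrary points in fixed dimension are an example.

Let $\lambda_1,\dots,\lambda_r$ be the nonzero eigenvalues of $B$, and let $\Phi$ have columns $\sqrt{|\lambda_s|}\,q_s$. Regard the rows of $\Phi$ as the locations, and apply region branching in a cube containing them. We skip levels at which no cell splits, and stop when each cell consists of equal rows. At most $n$ levels remain.

**Theorem 2.4.** *Fix $r$. Let $B$ be any symmetric matrix of rank $r$, let $C$ be any fixed matrix, and let the flows be Gaussian. Best-first search with this branching and the eigenspace relaxation solves the QAP with an expected number of $2^{O(n)}$ nodes. The constant depends only on $r$.*

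*Proof.* Consider a node $\sigma$ with cubes of side $\delta$. Put $\varepsilon=n^{3/2}\delta^2$ and choose $Y\in\sigma$. By (2), the matrix

$$Q_s-(Xq_s)(Xq_s)^\top+(Xq_s-Yq_s)(Xq_s-Yq_s)^\top$$

is positive semidefinite. Its $i$th diagonal entry is $\sum_aX_{ia}(q_s(a)-(Yq_s)_i)^2\le\delta^2/|\lambda_s|$. As in Lemma 1.2, the bound is within $2rn\delta^2\|G\|$ of $\min_\sigma f$. At the last level these matrices vanish, and the node is a linear assignment problem for which the bound is exact.

Put $D=\sum_{s\le r}\operatorname{sign}(\lambda_s)q_sq_s^\top$ and $W_Y=-\sqrt n\,YDY^\top$. Up to an additive constant, $f_{G+W_Y}=f_G+U_Y$, where

$$U_Y(X)=\sqrt n\sum_{s\le r}|\lambda_s|\,(Xq_s)^\top\big(I-\operatorname{sign}(\lambda_s)YDY^\top\big)Xq_s .$$

The middle matrix lies between $I-YD^2Y^\top$ and $2I$, and it annihilates $Yq_s$. Hence $U_Y\le2r\varepsilon$ on $\sigma$. For an integer $t\ge1$, let $\mathcal X_t=\{X:U_I(X)\le2r(t+1)\varepsilon\}$.

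We claim that $\mathcal X_t$ meets $(2t)^{O(n)}$ nodes. Let $V=[q_1,\dots,q_r]$, with rows $v_i$. For $X\in\mathcal X_t$ we have $X\Phi=V\Gamma+\Delta$ with $\|\Delta\|_F^2\le2r(t+1)n\delta^2$. Put $\omega_i=\delta+\|\Delta_i\|$, where $\Delta_i$ is the $i$th row. Choose $r$ indices $b$ that maximize the absolute determinant of the vectors $v_b/\omega_b$. By Cramer's rule, $v_i=\sum_b\gamma_{ib}v_b$ with $|\gamma_{ib}|\le\omega_i/\omega_b$.

Thus row $i$ of $X\Phi$ is within $(r+1)\omega_i$ of the prediction $\sum_b\gamma_{ib}(X\Phi)_b$. The predictions are determined by the chosen indices and their locations, for which there are at most $n^{2r}$ choices. Since $\sum_i\omega_i=O(tn\delta)$, the vector of cube indices is within $\ell_1$-distance $O(tn)$ of the predicted one. This proves the claim, and so $|\mathcal X_t|\le(2t)^{O(n)}|\sigma|$.

Let $X^*(G)$ be the lexicographically first minimizer of $f_G$. Suppose that $\sigma$ survives and $(t-1)\sqrt n\le\|G\|<t\sqrt n$. Its gap is then at most $2rt\varepsilon$. Therefore $G'=G+W_Y$ satisfies $U_Y(X^*(G'))\le2r(t+1)\varepsilon$, that is, $Y^\top X^*(G')\in\mathcal X_t$. Also $\|G'\|\ge(t-2)\sqrt n$ and $\langle G',W_Y\rangle\le(t+1)rn$. By (5), the probability of our supposition is at most

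$$\exp\big((t+1)rn/2\big)\Pr\left[Y^\top X^*(G)\in\mathcal X_t,\ \|G\|\ge(t-2)\sqrt n\right].$$

Average over $Y\in\sigma$, and sum over $\sigma$ and $t$. The expected number of survivors at this level is at most

$$\sum_{t\ge1}\exp\big((t+1)rn/2\big)(2t)^{O(n)}\Pr\left[\|G\|\ge(t-2)\sqrt n\right]=2^{O(n)}.\qquad\square$$

## 3 Perturbations of arbitrary flows

Proposition 2.2 allows an arbitrary function $f_0$, so it also applies in the smoothed model of [19]. In that model the norms in Lemma 1.2 may be too large, and we replace the SDP by a more expensive node bound.

**Theorem 3.1.** *Let $B$ and $C$ be as in Theorem 2.3. Let $A=A_0+\eta G$, where $A_0$ is any symmetric matrix with entries in $[-1,1]$ and $0<\eta\le1$. There is an algorithm that always solves the QAP exactly and uses an expected number of $2^{O(n)}\eta^{-2dn/3}$ real arithmetic operations.*

For a region node $\sigma$, define

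$$M_S=\tfrac12\left(p^{1/2}R_S+p^{-1/2}A_S^2\right)\succeq\pm A_S,\qquad \Delta_\sigma=\frac1K\sum_S\operatorname{tr}M_S .$$

**Lemma 3.2.** *For every symmetric $A$, one can find $X\in\sigma$ with $f(X)\le\min_\sigma f+40\Delta_\sigma$ in $2^{O(n)}$ operations.*

*Proof.* Define a seminorm on matrices by $|Z|^2=\sum_Tw_T(Zq_T)^\top M_{S(T)}Zq_T$. On $\sigma$, formula (4) reads

$$f(X)=L_\sigma(X)-2\sum_Tw_T(Xq_T)^\top A_{S(T)}Xq_T .$$

The linearization $f_Y$ of this polynomial at $Y\in\sigma$ differs from $f(X)$ by at most $2|X-Y|^2$.

Given an affine cost, we construct a list of $2^{O(n)}$ elements of $\sigma$ such that each $X\in\sigma$ is within $2\sqrt{\Delta_\sigma}$ of a listed element of no greater cost. We use list trimming in the manner of [14].

Split the locations recursively into halves. A set at depth $j$ has $n'\le2n/2^j$ elements. For each set, keep a list of allowed partial assignments that fill it. For a single location, list them all. For a larger set, combine the lists of its halves in all ways that use disjoint facilities, and scan the results in order of increasing cost. Discard an assignment if it is within $\delta_j=4^{-j}\sqrt{\Delta_\sigma}$ of a retained one that uses the same facilities. By induction, the errors add up to at most $\sum_j2^j\delta_j\le2\sqrt{\Delta_\sigma}$.

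It remains to bound the length of a list at depth $j$. Group its members by their set of facilities, and by the dyadic cube of side $16^{-j}/K$ that contains each facility. There are at most $2^n16^{djn'}=2^{O(n)}$ groups. If $\Delta_\sigma=0$, each group has one member.

Otherwise, consider on one group the process $\sum_Tg_T^\top Zq_T$, with independent $g_T\sim N(0,w_TM_{S(T)})$. Its $L^2$-metric is our seminorm. The process is a sum over at most $dn'$ pairs $(i,S)$ with $i\in S$. As the location of $i$ varies in its small cube, the term of $(i,S)$ is a fixed centered variable plus a partial sum of independent Gaussians. Their total variance is at most $16^{-j}(M_S)_{ii}/K$. By Doob's inequality and Cauchy–Schwarz, the expected maximum is at most $2\sqrt{dn'}\,\delta_j$. Sudakov's inequality bounds the size of the group by $2^{O(n)}$.

Now construct the list for zero cost. For each of its members $Y$, construct the list for the cost $f_Y$. Return the best permutation found. If $X_0$ minimizes $f$ on $\sigma$, then some $Y$ has $|X_0-Y|\le2\sqrt{\Delta_\sigma}$. Its list contains an $X$ with $f_Y(X)\le f_Y(X_0)$ and $|X-Y|\le4\sqrt{\Delta_\sigma}$. Hence $f(X)\le f(X_0)+(32+8)\Delta_\sigma$. □

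*Proof of Theorem 3.1.* Use best-first search with region branching and the valid bound $f(X)-40\Delta_\sigma$ from Lemma 3.2. Single permutations are evaluated exactly.

Write $A[S]$ for a principal submatrix. We have $\mathbb E\sum_S\|G[S]\|_F^2\le2dKp^2$ and $Kp^2\ge n^{3/2}$. By Gaussian concentration and a union bound, all nodes satisfy $\sum_S\|A[S]\|_F^2\le9dKp^2$, except with probability $\exp(-\Omega(n^{3/2}))$. The total work never exceeds $2^{O(n)}n!$, so the exceptional event is negligible.

Outside it, $\Delta_\sigma\le5\varepsilon_\ell$, and each survivor has gap at most $200\varepsilon_\ell$. Apply Proposition 2.2 to $f/\eta$ with $\lambda^3=200/\eta$. □

## 4 Comparison of bounds and branching rules on the square grid

In this section the locations form the $\sqrt n\times\sqrt n$ grid in $[0,1)^2$, the flows are Gaussian, and $C=0$. With high probability,

$$\|G\|\le3\sqrt n,\qquad\max_{i,j}|G_{ij}|\le\log n,\qquad|e^\top Ge|\le n\log n. \tag{12}$$

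By (3), we then have $|f(X)|=O(n^{3/2})$ for all $X\in\Pi_n$.

### 4.1 The RLT bounds

**Theorem 4.1.** *Let $1\le\rho=n^{o(1)}$. With high probability, the smallest branch-and-bound tree for the level-$\rho$ RLT bound has $(n!)^{1/2+o(1)}$ nodes.*

Fix a small $\gamma>0$. Put $m=\lceil n^{1-\gamma/2}\rceil$ and $\delta=1/\lfloor n^{1/4-\gamma}\rfloor$. Call two locations *far* if they differ by at least $2\delta$ in some coordinate.

**Lemma 4.2.** *For large $n$, every node with more than $n^{(1/2+4\gamma)n}$ permutations contains a permutation with $m$ disjoint pairs of facilities such that each pair occupies far locations and is allowed to exchange them.*

*Proof.* We use the Kleitman–Winston lemma [18, Lemma 1]. Let a graph have $v$ vertices, and suppose that every set $F$ of at least $R$ vertices spans at least $\beta\binom{|F|}2$ edges. If $q$ is an integer with $R\ge v\exp(-\beta q)$, then the graph has at most $\binom vq\binom R{t-q}$ independent sets of each size $t\ge q$.

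Take the allowed set $H$ as vertex set. Join $(i,a)$ and $(j,b)$ if $i\ne j$, the locations $a,b$ are far, and $(i,b),(j,a)\in H$. Put $D=\lceil n^{1/2+3\gamma}\rceil$, and let $F\subseteq H$ have $nD'$ elements with $D'\ge D$.

Each location is far from all but $O(\delta^2n)=o(D)$ others. By convexity, there are at least $nD'^2/4$ triples $(i,\{a,b\})$ with $a,b$ far and $(i,a),(i,b)\in F$. There are at most $n^2/2$ pairs $\{a,b\}$. By convexity again, at least $D'^4/32$ pairs of triples share their pair $\{a,b\}$. These give distinct edges inside $F$.

The lemma therefore applies with $R=nD$, $\beta=D^2/(16n^2)$ and $q=\lceil\beta^{-1}\ln n\rceil=o(n)$. There are at most $n^{o(n)}D^n$ independent sets of size $n-2m$. A permutation that spans no $m$ disjoint edges contains such a set, and each such set lies in at most $(2m)!=n^{o(n)}$ permutations. □

*Proof of Theorem 4.1.* For the lower bound, consider a node as in Lemma 4.2. Let pair $u$ consist of facilities $i_u,j_u$ at locations $a_u,b_u$. Put $\alpha_u=\mathbf 1_{\{i_u\}}-\mathbf 1_{\{j_u\}}$ and $\beta_u=\mathbf 1_{\{a_u\}}-\mathbf 1_{\{b_u\}}$. The exchanges can be made independently. So, for a suitable $\bar X$, the node contains all the permutations

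$$X(z)=\bar X+\tfrac12\sum_uz_u\alpha_u\beta_u^\top,\qquad z\in\{\pm1\}^m .$$

For $u<v$, the coefficient of $z_uz_v$ in $f(X(z))$ is $c_{uv}=\frac12(\alpha_u^\top G\alpha_v)(\beta_u^\top B\beta_v)$.

Each far pair is separated by all cuts in an interval $(t\delta,(t+1)\delta)$ of some direction. Sort the pairs into $2/\delta$ groups accordingly, and orient them consistently within each group. For a group $\mathcal G$, (3) gives

$$-\sum_{u,v\in\mathcal G}\beta_u^\top B\beta_v=2\sum_Tw_T\Big(\sum_{u\in\mathcal G}q_T^\top\beta_u\Big)^2\ge2\delta|\mathcal G|^2 .$$

Summing over the groups gives at least $\delta^2m^2\ge n^{3/2+\gamma}$. Since $|\beta_u^\top B\beta_v|\le4$, the number $\omega=\sum_{u<v}|\beta_u^\top B\beta_v|$ is at least $n^{3/2+\gamma}/3$.

The variables $\alpha_u^\top G\alpha_v$ with $u<v$ are independent $N(0,4)$. By concentration, $\sum_{u<v}|c_{uv}|\ge\omega/2$ except with probability $\exp(-\Omega(\omega))$. There are at most $n^{4m}$ systems of pairs, so w.h.p. this holds for all of them.

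With $z$ uniform, define

$$\tilde{\mathbb E}g=\mathbb E_z\Big[g(X(z))\Big(1-(\rho+1)^{-2}\sum_{u<v}\operatorname{sign}(c_{uv})z_uz_v\Big)\Big].$$

This functional respects all the equations. Each entry of $X(z)$ depends on at most one $z_u$, and the weight has nonnegative marginals on any $\rho+1$ coordinates. Hence $\tilde{\mathbb E}$ is feasible, and

$$\tilde{\mathbb E}f\le O(n^{3/2})-n^{3/2+\gamma-o(1)}<\mathrm{opt}.$$

Every leaf therefore has at most $n^{(1/2+4\gamma)n}$ permutations. The leaves cover $\Pi_n$ and $\gamma$ is arbitrary, so the lower bound follows.

For the upper bound, use region branching and level one. Formula (4) holds with $Z_T=\tilde{\mathbb E}[(Xq_T-m_T)(Xq_T-m_T)^\top]$. Its $(i,j)$ entry is a convex combination of the numbers $(q_T(a)-m_T(i))(q_T(b)-m_T(j))$ over allowed $a,b$. So the entries lie in $[-1,1]$ and vanish outside $S(T)\times S(T)$.

Under (12), a survivor thus has gap at most $4\sqrt p\,\varepsilon_\ell\log n$. By Proposition 2.2, the expected number of such nodes is at most $(\log n)^{O(n)}p^{2n/3}$. The level also has at most $(4n/p)^{2n}$ nodes in total. Use the first estimate when $p\le n^{3/4}$ and the second otherwise. Both are then at most $(\log n)^{O(n)}n^{n/2}$, and Markov's inequality completes the proof. □

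### 4.2 The semidefinite bounds

**Theorem 4.3.** *For the cut relaxation and for QAP-R₃, the following hold with high probability.*

1. *The smallest branch-and-bound tree has $2^{\Theta(n)}$ nodes.*
2. *Every tree with single-assignment branching has $(n!)^{\Omega(1)}$ nodes.*

*Proof.* We show that, for some constant $c>0$, w.h.p.

$$\text{every node with at most }cn^2\text{ forbidden pairs has QAP-R}_3\text{ bound less than opt.} \tag{13}$$

This suffices. A node with $t$ fixed assignments forbids at most $2tn$ pairs, so single-assignment branching must reach depth $\lfloor cn/2\rfloor$ on every path. This gives part 2. For part 1, let facility $i$ have $d_i$ allowed locations at a leaf. Brègman's inequality [3] bounds the number of its permutations by $\prod_i(d_i!)^{1/d_i}$. By (13), $\sum_id_i<(1-c)n^2$. Stirling's formula and the inequality of means bound the product by $\exp(-cn/2)\,n!$, so there are $2^{\Omega(n)}$ leaves. The upper bound follows from Theorem 2.3 and Markov's inequality.

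*Step 1: the optimum.* By (3), $f(X)=\frac12\sum_Tw_T(e^\top Ge-y_T^\top Gy_T)$, where $y_T=2Xq_T-e$. On sign vectors, the $L^2$-increments of $y^\top Gy$ are at most those of $2\sqrt n\,g^\top y$, with $g$ standard Gaussian. By Sudakov–Fernique, the expected maximum over sign vectors with $\theta n$ positive entries is at most $4n^{3/2}\varphi(z_\theta)$. Here $\varphi$ is the normal density and $z_\theta$ is its $\theta$-quantile. Since $\int_0^1\varphi(z_\theta)\,d\theta=1/(2\sqrt\pi)$, concentration gives w.h.p.

$$\mathrm{opt}\ge-(2/\sqrt\pi+o(1))\,n^{3/2}>-1.13\,n^{3/2}.$$

*Step 2: blocks inside a node.* Divide the unit square into $b=b_0^2$ equal squares, where the constant $b_0$ is chosen below. Put $c=1/(2b^4)$. Take a node as in (13) and a permutation in it. Call two facilities *compatible* if they may exchange locations. At most $cn^2$ pairs are incompatible.

Suppose each square holds at least $n/b^2$ unused facilities. Choosing one at random from each square gives at most $cb^4<1$ incompatible pairs in expectation. We can therefore greedily form disjoint *blocks* of $b$ mutually compatible facilities, one from each square, until at most $2n/b$ facilities remain.

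Let $\mathbf X$ permute each block uniformly and independently, keeping the remaining facilities fixed. Then $\Upsilon_0=\mathbb E[\operatorname{vec}(\mathbf X)\operatorname{vec}(\mathbf X)^\top]$ is feasible at the node. For a cut at position $\theta$, we have $\|\mathbb E\mathbf Xq_T-\theta e\|^2=O(n/b)$. The covariance of $\mathbf Xq_T$ is block diagonal with bounded entries. By (3) and (12), the objective value of $\Upsilon_0$ is $(O(1/b_0)+o(1))n^{3/2}$.

*Step 3: correlating the blocks.* Index the nonconstant entries of $\mathbf X$ by a square and a facility. Their covariance matrix is $\bar I\otimes R/(b-1)$, where $\bar I=I_b-J_b/b$. Here $R$ projects onto the vectors that sum to zero on each block and vanish outside the blocks. Note that $\operatorname{rank}(I-R)\le3n/b$.

As in [16], we use the top eigenspace of $G$. Let $F$ be the projection onto its top $\lceil\zeta n\rceil$ eigenvectors, scaled to have trace $n$. By the semicircle law, we may fix $\zeta>0$ so that $\langle G,F\rangle\ge1.9\,n^{3/2}$ w.h.p. The eigenspace is uniformly distributed, so w.h.p. all entries of $F-I$ are $o(1)$, by concentration on the sphere. Also $\|F\|=O(1)$.

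Let $D$ be the block-diagonal part of $R(F-I)R$. Then $D=RDR$ and $\|D\|=o(1)$. Put

$$E=\frac{R(F-I)R-D}{1+\|D\|},\qquad\Upsilon=\Upsilon_0+\frac{\bar I\otimes E}{b-1}.$$

Since $E\succeq-R$, we have $\Upsilon\succeq0$. The sum of all entries is unchanged. Only entries linking different blocks have changed, and these move from $1/b^2$ by $o(1)$. So $\Upsilon$ is feasible at the node.

The matrices $R(F-I)R$ and $F-I$ differ by a matrix of rank $O(n/b)$ and norm $O(1)$. Hence $\langle G,E\rangle\ge(1.9-O(1/b)-o(1))n^{3/2}$. Let $a(i,s)$ be the location of the block of $i$ in square $s$. The objective changes by $\sum_{i,j}G_{ij}E_{ij}\psi_{ij}$, where

$$\psi_{ij}=\frac1{b-1}\sum_{s,s'}\bar I_{ss'}B_{a(i,s),a(j,s')}=-\frac23+O(1/b_0),$$

because the mean Manhattan distance in the unit square is $2/3$. Finally, $\sum_{i,j}|G_{ij}E_{ij}|\le\|G\|_F\|E\|_F=O(n^{3/2})$.

The objective value of $\Upsilon$ is therefore at most $\big(-\frac23\cdot1.9+O(1/b_0)+o(1)\big)n^{3/2}$, uniformly over the nodes. The implied constant does not depend on $b_0$. For large fixed $b_0$, the value is below $-1.2\,n^{3/2}$. Together with Step 1, this proves (13). □

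## 5 Concluding remarks

For Gaussian flows on a square grid, SDP bounds reduce the smallest tree from $(n!)^{1/2+o(1)}$ nodes, its size under the RLT bounds, to $2^{\Theta(n)}$. Matrix variables of order $n$ suffice for this, and QAP-R₃ can improve only the base of the exponential. In fact, Theorem 2.3 uses only the estimate in Lemma 1.2. A bound with that accuracy needs one linear assignment problem and one spectral norm per slab.

The results are asymptotic and the constants are large, so they make no prediction for instances of benchmark size. The lower bounds do not cover added cutting planes or branching on general linear inequalities. The upper bounds use Gaussian shifts in an essential way. We leave open whether they extend to discrete random flows, or to Manhattan distances between arbitrary points.
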